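# The round complexity of training $l_1$ regularized linear classifiers on randomly partitioned features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed coordinate methods for $l_1$ regularized classifiers scatter the features at random over $P$ nodes and use local optimization to save communication. We determine how many rounds this arrangement needs. For normalized features and an optimal classifier of Euclidean norm $R$, the best worst-case error after $T$ rounds is $\Theta(PR^2/T^2)$. The upper bound uses one AllReduce per round and does not depend on the number of features or their correlations. The lower bound holds for every randomized protocol, with unlimited local computation and exponentially long messages. Under quadratic growth with constant $\mu$, we show that $\tilde\Theta(\sqrt{P/\mu})$ rounds are necessary and sufficient. That upper bound holds for any convex loss with coordinate-wise Lipschitz gradient, and no feature is moved or replicated. For an adversarial partition, no bound in terms of $R$ and $T$ exists even with two nodes.

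**Keywords:** distributed learning, $l_1$ regularization, communication complexity

## 1. Introduction

When a data matrix is split by features over a cluster, each synchronization transmits a vector with one entry per example. The number of synchronizations then largely decides the training time.

Mahajan, Keerthi and Sundararajan (2014) designed their DBCD method for this situation. They partition the features at random and let each node optimize a block of weights on the actual objective. Their experiments show large savings in rounds. They leave open a complexity theory that explains the effect of the number of nodes.

Later guarantees involve a spectral norm of the data, which can grow linearly with the number of features. They treat random and adversarial partitions alike, and the known lower bounds restrict what a node may compute. *We show that, under a random partition, local optimization replaces the spectral norm by the number of nodes, and that no protocol can do better in the worst case.*

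Section 2 sets up the model and lists our results. Section 3 reviews earlier work, and Section 4 explains the role of the random partition. Section 5 presents two methods and their guarantees. Section 6 gives the lower bound. Section 7 lists the simpler method in full, and Section 8 concludes. Proofs are in the appendices.

## 2. A generic protocol

**Problem formulation.** Let $X$ be an $n\times m$ data matrix with rows $x_i^T$ and columns $X_j$, and let $c\in\{\pm1\}^n$ be the labels. We minimize

$$F(w)=f(w)+u(w),\qquad f(w)=\varphi(Xw),\qquad u(w)=\sum_j u_j(w_j).\tag{1}$$

The function $\varphi$ is convex, differentiable and non-negative. Each $u_j:\mathbb R\to\mathbb R$ is convex, with $u_j(0)=0$ and $u_j(t)\ge\lambda|t|$ for some $\lambda>0$. This covers the $l_1$ and elastic net penalties. We write $F^*$ for the minimum, $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product.

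We use two smoothness conditions.

**P1.** $\varphi(y)=\frac1n\sum_i\ell(y_i;c_i)$, where $\ell'$ is $L$-Lipschitz. In this case put $L_j=L\|X_j\|^2/n$.

**P2.** For each $j$, the partial derivative $\partial_jf$ is $1$-Lipschitz in $w_j$.

P1 with all $L_j\le1$ implies P2, and rescaling the columns achieves this normalization. Neither condition restricts the correlations between features.

**Generic protocol.** Each feature is assigned once, independently and uniformly, to one of $P$ nodes. Node $p$ holds the columns $X_{B_p}$ of its block $B_p$, and all nodes know $\varphi$ and $u$.

In a round, every node broadcasts a message. The message may be any function of the node's columns, the earlier messages and shared random bits. After the last round, node $p$ outputs $w_{B_p}$.

Our lower bound applies to all such protocols. Our methods use only one AllReduce of an $n$-vector per round.

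**Contributions.**

1. We attain expected error $2(P-1)R^2/(T+1)^2$ under P1 with $L_j\le1$ (Theorem 1).
2. Under P2 and quadratic growth, we reach any accuracy in $\tilde O(\sqrt{P/\mu})$ rounds (Theorem 2). The logarithmic factors involve neither $m$ nor $n$.
3. We prove that every protocol has worst-case error $\Omega(PR^2/T^2)$ (Theorem 3). Thus the first bound is optimal up to a constant, and the second up to logarithmic factors.

## 3. Related work

Let $\sigma=L\|X\|_2^2/n$. With normalized columns, $\sigma$ can be as large as $m$. Table 1 compares the bounds.

| Result | Partition | Error after $T$ rounds | Rounds for growth constant $\mu$ |
|---|---|---|---|
| Accelerated proximal gradient | any | $O(\sigma R^2/T^2)$ | $\tilde O(\sqrt{\sigma/\mu})$ |
| Chen et al. (2016), restricted methods | adversarial | | $\Omega(\sqrt{\sigma/\mu})$ |
| Theorems 1 and 2 | random, fixed | $O(PR^2/T^2)$ | $\tilde O(\sqrt{P/\mu})$ |
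| Theorem 3, all protocols | random, fixed | $\Omega(PR^2/T^2)$ | $\Omega(\sqrt{P/\mu})$ |

*Table 1: Bounds for feature-partitioned training.*

**Feature-partitioned methods.** The bounds for Hydra$^2$ (Fercoq et al., 2014) and the CoCoA family (Smith et al., 2015; Ma et al., 2021) depend on spectral norms of the data or its blocks. We borrow from CoCoA the scaling of local problems by $P$. Mendler-Dünner and Lucchi (2020) speed up block methods by repartitioning at every step, which would require moving data between nodes. Bit complexity under a statistical model is studied in arXiv:2612.12417.

**Methods using $l_1$ geometry.** Ouyang (2026) obtains error $O(1/T^3)$ for quadratics over the $l_1$ ball, and Karmarkar et al. (2026) obtain the corresponding rates for matrix games. These results count matrix-vector products and depend on $\|w^*\|_1$, which can be $\sqrt m\,\|w^*\|$. They are incomparable with ours.

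**Randomly partitioned examples.** The closest work concerns the other way of splitting the matrix. Lee et al. (2015) obtain near-optimal round counts when nodes also hold extra independent samples. Their lower bound, for a restricted class of methods, uses a chain with replicated links, an idea we also use. Shamir (2016) removes the extra samples for least squares, and Cen et al. (2019) do so under similarity assumptions.

The step in Section 5.2 can be viewed as a DANE step (Shamir et al., 2014) on the Fenchel dual. Its analysis uses leave-one-out stability (Bousquet and Elisseeff, 2002). Reusing randomness across accurately solved subproblems is due to Jin et al. (2025). We implement it by randomly shifted rounding, as in Saks and Zhou (1999).

**Communication lower bounds.** The multi-round bounds of Arjevani and Shamir (2015) and Chen et al. (2016) restrict the local operations. Chakrabarti et al. (2008) study randomly allocated inputs. In our hard instances, many nodes see the same information. To handle this we combine the message-guessing argument of Viola and Wigderson (2009) with counting over boxes, as used for simultaneous messages (Babai et al., 2003).

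## 4. Motivation

Fix a classifier $w$ before the partition is drawn. Node $p$ can estimate the whole output $Xw$ by $PX_{B_p}w_{B_p}$. This estimate is unbiased, and

$$\mathbb E\,\|PX_{B_p}w_{B_p}-Xw\|^2=(P-1)\sum_j\|X_j\|^2w_j^2.\tag{2}$$

All correlations between features have cancelled. So each node holds a noisy copy of the whole problem, and it can exploit this copy by solving it.

For example, replace every column by $r$ copies. Then $\sigma$ grows by a factor $r$ and the minimal $R^2$ falls by a factor $r$. The usual bound $\sigma R^2/T^2$ is unchanged, while $PR^2/T^2$ improves by a factor $r$.

Identity (2) gives Theorem 1 quickly, but it does not give a linear rate by restarting. After one stage, the remaining error depends on the partition, and (2) no longer applies to it. For the Hessian $I+\mathbf 1\mathbf 1^T$ and two equal blocks, the direction $\mathbf 1_{B_1}-\mathbf 1_{B_2}$ has curvature $1$, while the block-diagonal model assigns it curvature of order $m$. Our second method is built to remove this dependence.

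## 5. The methods

### 5.1 Function approximation

Give node $p$ an offset $\zeta_p\in\mathbb R^n$, and let it solve

$$\Phi_p(\zeta_p)=\min_{w_{B_p}}\ \frac1P\,\varphi\big(P(X_{B_p}w_{B_p}+\zeta_p)\big)+\sum_{j\in B_p}u_j(w_j).\tag{3}$$

**Method I** runs accelerated gradient descent, from zero, on $\Phi=\sum_p\Phi_p$ over the subspace $\sum_p\zeta_p=0$. It outputs the solutions of (3) at the final offsets. This is classical primal decomposition. What is new is its analysis under a random partition.

### 5.2 Variable selection

Method II needs to compute

$$\operatorname{prox}(y)=\arg\min_x\ F(x)+\frac\rho2\|x-y\|^2,\qquad \rho=8PK,$$

where $K$ is a logarithmic parameter. Define

$$h_j(t)=u_j(t)+\frac\rho2(t-y_j)^2,\qquad a_j(g)=\arg\min_t\{gt+h_j(t)\}.$$

Node 1 splits its features uniformly at random into groups $S_1,\dots,S_K$. Starting from $x=0$, we perform the following steps for $k=1,\dots,K$.

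**(a)** Set $\xi_j=1$ on $S_1\cup\dots\cup S_{k-1}$, $\xi_j=PK-k+1$ on $S_k$, and $\xi_j=0$ elsewhere.

**(b)** Compute $Xx$ by AllReduce. Node 1 then solves

$$\min_d\ f(x+\xi\circ d)+\sum_j\xi_jh_j(x_j+d_j)\tag{4}$$

over the coordinates with $\xi_j>0$. It broadcasts $X\hat x$, where $\hat x=x+\xi\circ d$.

**(c)** Every node sets $x_j\leftarrow a_j(\partial_jf(\hat x))$ for all of its features.

The local solution thus predicts where all the nodes will move, and each node responds to that prediction. Groups used earlier remain in (4) with weight one. The fresh group $S_k$ stands in for all other features. This keeps the local problem unbiased without any replication.

### 5.3 Reusing the partition

For a grid width $h$ and a uniform $U\in[0,1)$, round each coordinate by

$$Q(t)=\operatorname{sign}(t)\,h\,\max\{0,\lfloor |t|/h-U\rfloor\}.$$

Every use of $Q$ takes a fresh shared $U$.

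**Method II** is a restarted accelerated proximal point method (Güler, 1992) with rounded centers. It starts at zero and runs $E$ epochs of $N$ steps. An epoch begins with $x_{-1}=x_0$ equal to the last iterate of the previous epoch. For $t=1,\dots,N$ it computes

$$y_t=Q\Big(x_{t-1}+\frac{t-2}{t+1}(x_{t-1}-x_{t-2})\Big),\qquad x_t\approx\operatorname{prox}(y_t),\tag{5}$$

using Section 5.2. Finally, let $b$ be the rounding of the last iterate. Each node solves

$$\min_{d_p\text{ supported on }B_p}\ \frac1Pf(b+Pd_p)+\sum_{j\in B_p}u_j(b_j+d_{p,j}),\tag{6}$$

and the output is $b+\sum_pd_p$.

With high probability, rounding erases all information about the partition from the centers $y_t$. The same partition can then serve in every step.

### 5.4 Convergence

**Theorem 1.** *Assume P1, and fix any minimizer $w^*$ of (1). After $T$ rounds, Method I returns $w$ with*

$$\mathbb E\,F(w)-F^*\le\frac{2(P-1)}{(T+1)^2}\sum_jL_j(w_j^*)^2.$$

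**Theorem 2.** *Assume P2. Suppose that, for some $0<\mu\le P$ and all $w$,*

$$F(w)-F^*\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2.$$

*Let $\epsilon,\delta\in(0,1)$ and $Z=2+P+F(0)+1/\lambda+1/\mu+1/\epsilon+1/\delta$. With the parameters of Appendix B, Method II returns $w$ with $F(w)-F^*\le\epsilon$, with probability at least $1-\delta$, in*

$$O\big(\sqrt{P/\mu}\ \log^{5/2}Z\big)\ \text{rounds}.$$

Theorem 2 needs no separability over examples. Applying it to a soft maximum gives a margin bound.

**Corollary 1.** *Suppose that $|X_{ij}|\le1$ and that some $w$ with $\|w\|=1$ has $c_ix_i^Tw\ge\gamma$ for all $i$, where $\gamma\le1$. Then a separating classifier can be found with high probability in $\tilde O(\sqrt P/\gamma)$ rounds.*

This pairs the $l_\infty$ norm of the examples with the $l_2$ norm of the classifier. The perceptron and boosting margins of the same data can both be smaller by a factor $\sqrt m$.

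## 6. Lower bound

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all $P\ge2$, $T\ge1$ and $C\ge2$, there is a finite family of $l_1$ regularized least squares problems such that:*

- *the problems share their size, their $\pm1$ labels and $\lambda$, and they have $n=O_{P,T}(\log C)$ examples;*
- *each has all $L_j\le1$ and a minimizer of the same norm $R>0$;*
- *every randomized $T$-round protocol with $C$-bit messages has, on some member of the family,*

$$F(w)-F^*>c_0\,\frac{PR^2}{T^2}$$

*with probability greater than $1/2$ over the partition and the coins.*

Since $n=O_{P,T}(\log C)$, messages may be exponentially longer than an AllReduce vector.

**Corollary 2.**

*(i) For elastic net problems with $\mu=\Theta(P/T^2)$, $T$ rounds do not suffice for an accuracy $\epsilon$ at which $Z=\operatorname{poly}(P,T)$ (taking $\delta=1/2$). Hence Theorem 2 is optimal up to logarithmic factors.*

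*(ii) If two nodes receive an adversarial partition, the ratio $(F(w)-F^*)/R^2$ cannot be bounded by any function of $T$.*

The hard problems encode a path in a tree of pointers. Each column is repeated about $P/2$ times, which divides $R^2$ by that factor.

If one column revealed a whole pointer, some lucky node would know about $\log P$ consecutive pointers, and the bound would lose a logarithmic factor. We therefore split each pointer into Reed–Solomon shares. With high probability no node can decode it. The distance of the code also makes every wrong turn costly in the objective.

## 7. Recommended algorithm

Method I is the simpler of the two, and it needs only the constant $L$.

> **Algorithm 1.** Set $\zeta_p^0=\bar\zeta_p^1=0$ and $t_1=1$. For $k=1,\dots,T$, each node $p$ does the following.
>
> (a) Solve (3) at $\bar\zeta_p^k$ and put $g_p=\nabla\varphi\big(P(X_{B_p}w_{B_p}+\bar\zeta_p^k)\big)$.
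>
> (b) Compute $\bar g=\frac1P\sum_pg_p$ by AllReduce.
>
> (c) Set $\zeta_p^k=\bar\zeta_p^k-\frac{n}{PL}(g_p-\bar g)$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$.
>
> (d) Set $\bar\zeta_p^{k+1}=\zeta_p^k+\frac{t_k-1}{t_{k+1}}(\zeta_p^k-\zeta_p^{k-1})$.
>
> Output the solution of (3) at $\zeta_p^T$.

If each node rounds $g_p$ before steps (b) and (c), the offsets still sum to zero. The rounding is then an ordinary gradient error. By the analysis of Schmidt et al. (2011), logarithmically many bits per entry suffice.

## 8. Conclusion

With randomly partitioned features, the optimal number of rounds grows as $\sqrt P$ and is independent of the correlations in the data. This settles the effect of $P$ for the best possible method. It does not give a rate for DBCD with its particular greedy rule.

Three limitations remain. Our analysis assumes exact local solves. Theorem 2 carries logarithmic factors that may be unnecessary. The hard instances have exponentially many features, and a lower bound for all protocols on polynomial-size instances is open.

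## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. SIAM J. Comput., 2003.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.
- O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
- S. Cen, H. Zhang, Y. Chi, W. Chen and T.-Y. Liu. Convergence of distributed stochastic variance reduced methods without sampling extra data. arXiv:1905.12648, 2019.
- A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds for communication and stream computation. STOC, 2008.
- Z. Chen, L. Luo and Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. arXiv:1612.00599, 2016.
- O. Fercoq, Z. Qu, P. Richtárik and M. Takáč. Fast distributed coordinate descent for non-strongly convex losses. MLSP, 2014.
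- O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.
- Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- J. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.
- C. Ma, M. Jaggi, F. Curtis, N. Srebro and M. Takáč. An accelerated communication-efficient primal-dual optimization framework for structured machine learning. Optim. Methods Softw., 2021.
- D. Mahajan, S. S. Keerthi and S. Sundararajan. A distributed block coordinate descent method for training $l_1$ regularized linear classifiers. arXiv:1405.4544, 2014.
- C. Mendler-Dünner and A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. arXiv:2006.13591, 2020.
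- Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
- M. Saks and S. Zhou. $BP_HSPACE(S)\subseteq DSPACE(S^{3/2})$. JCSS, 1999.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.
- O. Shamir. Without-replacement sampling for stochastic gradient methods. arXiv:1603.00570, 2016.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- V. Smith, S. Forte, M. Jordan and M. Jaggi. L1-regularized distributed optimization: a communication-efficient primal-dual framework. arXiv:1512.04011, 2015.
- E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. Combinatorica, 2009.
- Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.

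## Appendix A. Proof of Theorem 1

**Fact 1.** *Let $g(z,w)$ be jointly convex, with the minimum over $w$ attained for every $z$. Suppose $\nabla_zg(\cdot,w)$ is $\Lambda$-Lipschitz for every $w$. Then $\bar g(z)=\min_wg(z,w)$ is convex, and its gradient is $\Lambda$-Lipschitz and equals $\nabla_zg(z,w)$ at any minimizer $w$.*

Partial minimization preserves convexity. Keeping the minimizer $w$ fixed gives a quadratic upper bound on $\bar g$ at $z$, with the stated slope and curvature $\Lambda$. A convex function with such a bound at every point has the stated gradient.

The minimum in (3) is attained because $u$ is coercive. By Fact 1, $\Phi$ is convex with a $\Lambda$-Lipschitz gradient, where $\Lambda=PL/n$. Moreover, $\nabla\Phi_p$ is the vector $g_p$ of Algorithm 1.

Let $\sum_p\zeta_p=0$, and let $w$ collect the solutions of (3). The output $Xw$ is the average of the $P$ arguments of $\varphi$ in (3). Jensen's inequality therefore gives $F^*\le F(w)\le\Phi(\zeta)$.

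Conversely, the offsets $\zeta_p^*=Xw^*/P-X_{B_p}w^*_{B_p}$ sum to zero and satisfy $\Phi(\zeta^*)\le F(w^*)$. So $\zeta^*$ minimizes $\Phi$ on the subspace, with value $F^*$.

Algorithm 1 is FISTA on this subspace. Theorem 4.4 of Beck and Teboulle (2009) gives

$$\Phi(\zeta^T)-\Phi(\zeta^*)\le\frac{2\Lambda\|\zeta^*\|^2}{(T+1)^2}.$$

By (2), $\mathbb E\|\zeta^*\|^2=(1-1/P)\sum_j\|X_j\|^2(w_j^*)^2$. The theorem follows. ∎

## Appendix B. Proof of Theorem 2

**Fact 2.** *Assume P2. If the $\xi_j$ are independent, with mean $1$ and variance at most $v$, then*

$$\mathbb Ef(b+\xi\circ d)\le f(b+d)+\frac v2\|d\|^2.$$

To see this, replace $\xi_j$ by $1$ one coordinate at a time. In the one-dimensional quadratic upper bound, the linear term has mean zero.

### B.1 The inner loop

**Lemma 1.** *If $y$ is independent of the partition and the groups, the output $\tilde x$ of Section 5.2 satisfies*

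$$\mathbb E\|\tilde x-\operatorname{prox}(y)\|^2\le4^{-K}\|\operatorname{prox}(y)\|^2,$$

*conditionally on $y$.*

*Proof.* Put $x^*=\operatorname{prox}(y)$ and $g^*=\nabla f(x^*)$, so that $x_j^*=a_j(g_j^*)$. Each $a_j$ is non-increasing and $1/\rho$-Lipschitz.

Consider step $k$, and condition on $S_1,\dots,S_{k-1}$. This fixes the current $x$. Each remaining feature lies in $S_k$ independently, with probability $1/(PK-k+1)$. Hence the $\xi_j$ are independent, with mean $1$, variance at most $PK$ and $\xi_j\le PK$.

Let $g=\nabla f(\hat x)$, let $x^+$ be the result of step (c), and put $e=x-x^*$ and $e^+=x^+-x^*$. The optimality conditions of (4) say that $x_j+d_j=x_j^+$ whenever $\xi_j>0$.

*Sampled coordinates.* Let $x^\circ=x+\xi\circ(x^*-x)$, so that $\hat x-x^\circ=\xi\circ e^+$. Convexity at $\hat x$ and at $x^*$ gives

$$f(x^\circ)-f(x^*)-\langle g^*,x^\circ-x^*\rangle\ \ge\ -\langle g-g^*,\xi\circ e^+\rangle\ \ge\ \rho\sum_j\xi_j(e_j^+)^2.$$

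By Fact 2, the left side has mean at most $\frac{PK}2\|e\|^2$.

Let $e_j^{\rm in}$ be the value of $e_j^+$ when $\xi_j$ is set to its positive value and the other weights are unchanged. Then $\mathbb E\,\xi_j(e_j^+)^2=\mathbb E(e_j^{\rm in})^2$. Since $\rho=8PK$,

$$\sum_j\mathbb E(e_j^{\rm in})^2\le\frac{\|e\|^2}{16}.\tag{7}$$

*Unsampled coordinates.* Suppose $\xi_j=0$. Let $\psi(t)$ be the minimum of (4) over the other coordinates when $\hat x_j=x_j+t$ and the term $h_j$ is omitted. By Fact 1, $\psi'$ is $1$-Lipschitz and equals $\partial_jf$ at the minimizer.

The actual value of $g_j$ is $\psi'(0)$. Had $j$ been sampled, it would be $\psi'(t)$ for some $|t|\le PK|e_j^{\rm in}-e_j|$. Applying $a_j$ gives $|e_j^+-e_j^{\rm in}|\le|e_j^{\rm in}-e_j|/8$.

Thus $|e_j^+|\le\frac98|e_j^{\rm in}|+\frac18|e_j|$ for every $j$. By (7) and Minkowski's inequality,

$$(\mathbb E\|e^+\|^2)^{1/2}\le\Big(\frac9{32}+\frac18\Big)\|e\|\le\frac12\|e\|.$$

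Iterating over $k$ proves the lemma. ∎

### B.2 Rounding

We have $|Q(t)-t|\le\min\{|t|,2h\}$. Therefore

$$\|Q(y)-y\|^2\le2h\|y\|_1.\tag{8}$$

The jumps of $Q$ are at $\pm h(k+U)$ with $k\ge1$. For $\eta'\le h/2$, only coordinates with $|y_j|\ge h/2$ can lie within $\eta'$ of a jump. There are at most $2\|y\|_1/h$ of them, and each does so with probability at most $2\eta'/h$. Hence

$$\Pr\big[Q\text{ is not constant on the }l_\infty\text{ ball of radius }\eta'\text{ about }y\big]\le\frac{4\eta'\|y\|_1}{h^2}.\tag{9}$$

### B.3 The outer loop

We may assume $\lambda\le1$. Given $K$, set

$$\epsilon_1=\frac{\epsilon\delta\mu}{6P},\qquad N=\Big\lceil4\sqrt{\rho/\mu}\Big\rceil,\qquad E=\Big\lceil\log_2\Big(2+2\sqrt{F(0)/\epsilon_1}\Big)\Big\rceil,$$

$$B=\frac{9\rho(F(0)+1)}{\mu\lambda},\qquad \nu=\frac{\sqrt{\epsilon_1}}{4N\sqrt\rho},\qquad h=\frac{\nu^2}{2B},\qquad \eta=\frac{\delta h^2}{48B(EN+1)}.$$

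Choose $K$ so that $EN\,4^{-K}B^2/\eta^2\le\delta/4$. The factor $ENB^2/\eta^2$ is polynomial in $Z$ and $K$, so $K=O(\log Z)$ suffices. The number of rounds is $2ENK+1$, as claimed.

*The ideal process.* Run (5) with exact proximal points and the same shifts $U$. This process is independent of the partition. We show by induction that all its iterates have $l_1$ norm at most $B/3$. Every vector being rounded then has $l_1$ norm at most $B$, so by (8) every rounding error is at most $\nu$.

Within an epoch, let $w^*$ be the minimizer nearest to $x_0$. Put

$$G_t=F(x_t)-F^*,\qquad\theta_t=\frac2{t+1},\qquad z_0=x_0,\qquad z_t=x_{t-1}+\frac{x_t-x_{t-1}}{\theta_t}.$$

The vector rounded in (5) equals $(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$. Use the proximal inequality

$$F(x_t)+\frac\rho2\|v-x_t\|^2\le F(v)+\frac\rho2\|v-y_t\|^2$$

at $v=(1-\theta_t)x_{t-1}+\theta_tw^*$. It gives

$$\Psi_t:=\frac{G_t}{\theta_t^2}+\frac\rho2\|w^*-z_t\|^2\le\frac{1-\theta_t}{\theta_t^2}G_{t-1}+\frac\rho2\Big(\|w^*-z_{t-1}\|+\frac\nu{\theta_t}\Big)^2.$$

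Let $\Psi_0=\frac\rho2\|w^*-x_0\|^2\le\rho G_0/\mu$. Since $\theta_1=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$, we get $\sqrt{\Psi_t}\le\sqrt{\Psi_{t-1}}+\sqrt\rho\,\nu/\theta_t$. Consequently

$$\sqrt{G_t}\le\theta_t\sqrt{\rho G_0/\mu}+\sqrt{\epsilon_1}/4.$$

At $t=N$ this gives $\sqrt{G_N}\le\sqrt{G_0}/2+\sqrt{\epsilon_1}/4$. So every epoch starts with $\sqrt{G_0}\le\sqrt{F(0)}+1/2$, and the final gap is at most $\epsilon_1$. Also,

$$\lambda\|x_t\|_1\le F(0)+G_t\le3\rho(F(0)+1)/\mu,$$

which completes the induction.

*The actual process.* Apply the inner loop to each ideal center. By Lemma 1 and Markov's inequality, all $EN$ outputs are within $\eta$ of the ideal iterates, except with probability $\delta/4$. By (9), each of the $EN+1$ roundings is constant within distance $3\eta$ of its ideal argument, except with total probability $\delta/4$.

Outside these events, induction on the steps shows that the actual centers and the actual $b$ equal the ideal ones.

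*The last step.* Take the ideal $b$, and let $w^*$ be the minimizer nearest to it. Then $\|w^*-b\|\le\sqrt{2\epsilon_1/\mu}+\nu$.

By Jensen's inequality, $F(b+\sum_pd_p)$ is at most the sum of the optimal values in (6). Bound these values using the choice $d_p=(w^*-b)_{B_p}$, and apply Fact 2 with $\xi_j=P\,\mathbf 1[j\in B_p]$. This gives

$$\mathbb E\,F\Big(b+\sum_pd_p\Big)-F^*\le\frac P2\|w^*-b\|^2\le\frac{3P\epsilon_1}\mu=\frac{\epsilon\delta}2.$$

Markov's inequality adds a failure probability of at most $\delta/2$. ∎

**Proof of Corollary 1.** The function $f(w)=\log\big(1+\sum_ie^{-c_ix_i^Tw}\big)$ satisfies P2. Put $R=\log(100n)/\gamma$ and

$$u(w)=\frac{\|w\|_1}{10R\sqrt m}+\frac{\|w\|^2}{10R^2}.$$

Scaling the given separator by $R$ shows that $F^*\le0.21$. Apply Theorem 2 with $\mu=1/(5R^2)$ and $\epsilon=0.1$. The output has $f(w)<\log2$, so every margin is positive. ∎

## Appendix C. Proof of Theorem 3

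### C.1 The problems

Put $H=T+2$ and $r=\lfloor P/2\rfloor$. Let $s$ be a multiple of $4$ and let $q>s$ be a prime; both are fixed in Section C.3. Put $d=3s/4$ and $W=s(H+1)$.

Let $\mathbb G$ be the space of polynomials over $\mathbb F_q$ of degree less than $d$. Two distinct elements of $\mathbb G$ agree at fewer than $3s/4$ of the points $1,\dots,s$.

**The tree.** Take a tree of height $H$ in which each non-leaf $v$ has the children $(v,x)$, $x\in\mathbb G$. Each non-leaf has a *pointer* $\pi_v\in\mathbb G$, whose *shares* are $\pi_v(1),\dots,\pi_v(s)$.

The pointers define a path $v_0,\dots,v_H$ from the root, by $v_{k+1}=(v_k,\pi_{v_k})$. The *value* of the tree is the last pointer on this path. For uniform notation, add an auxiliary vertex $v_{-1}$ with pointer $0$, whose only child is the root $(v_{-1},0)$.

**The columns.** For each non-leaf $v$ (including $v_{-1}$), each $l\in[s]$ and each $t\in\mathbb F_q\cup\{*\}$, fix a unit vector $e_{v,l,t}\in\mathbb R^{n-1}$. We require pairwise inner products of magnitude at most

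$$\eta=\frac1{504(H+1)W}.$$

Random sign vectors achieve this with $n=O(\eta^{-2}dH\log q)$. Put $\psi_{v,l,t}=e_{v,l,t}+e_{v,l,*}$.

For each tree vertex $v=(v',x)$ and each $l\in[s]$, define

$$A_{v,l}=\frac1s\sum_{i=1}^s\psi_{v',i,x(i)}-\psi_{v,l,\pi_v(l)},$$

omitting the last term if $v$ is a leaf. The matrix $A$ contains $r$ copies of each of these columns. A column depends on the pointers through at most one share.

**The objective.** Put $b=\sum_l\psi_{v_{-1},l,0}$, and let $w^-$ denote the negative part of $w$. Define

$$\begin{aligned}F(w)&=\tfrac12\|Aw-b\|^2+\tfrac12(\mathbf 1^Tw-W-1)^2+\|w\|_1\\&=W+\tfrac12+\tfrac12\|Aw-b\|^2+\tfrac12(\mathbf 1^Tw-W)^2+2\|w^-\|_1.\end{aligned}\tag{10}$$

Give weight $1/r$ to every feature of $v_0,\dots,v_H$, and zero to the others. The sum $Aw$ telescopes to $b$, so the last three terms of (10) vanish. This vector is therefore a minimizer, with squared norm $R^2=W/r$. Set

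$$\epsilon=\frac s{1000(H+1)}=\frac{rR^2}{1000(H+1)^2}.\tag{11}$$

**Normalization.** Let $\tilde A$ be $A$ with a row of ones appended, and let $\tilde b=(b,W+1)$. The columns of $\tilde A$ have norm less than $5$. Put $\kappa=1/\|\tilde b\|$, and choose an orthogonal matrix $O$ with $\sqrt n\,\kappa O\tilde b=c$ for a fixed $c\in\{\pm1\}^n$.

With $X=\sqrt n\,O\tilde A/5$ and $\lambda=\kappa/5$, the least squares objective (1) at $5\kappa w$ equals $\kappa^2F(w)$. Also $L_j\le1$. This change divides the ratio $\epsilon/R^2$ by $25$. Since $r\ge P/3$, it suffices to show that accuracy $\epsilon$ cannot be reached in (10).

**Lemma 2.** *If $F(w)-F^*\le\epsilon$, then $\|w\|_1\le2W$, and some feature of the leaf $v_H$ has $w_j\ge1/(2r)$.*

*Proof.* By (10),

$$\|Aw-b\|^2\le2\epsilon,\qquad\|w^-\|_1\le\epsilon/2,\qquad\|w\|_1\le W+\sqrt{2\epsilon}+\epsilon\le2W.$$

Let $\bar w_v$ be the total weight of the $sr$ features of $v$, divided by $s$. Put $\bar w_{v_{-1}}=1$. Define the test vector

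$$\tau=\frac1s\sum_{k=-1}^{H-1}\sum_{l=1}^s\big(4e_{v_k,l,\pi_{v_k}(l)}-3e_{v_k,l,*}\big).$$

Let $\alpha_k(x)$ be the fraction of the points $1,\dots,s$ at which $x$ agrees with $\pi_{v_k}$. If the vectors $e$ were orthonormal, $\langle\tau,Aw-b\rangle$ would equal

$$\sum_{k=-1}^{H-1}\Big[\sum_x\big(4\alpha_k(x)-3\big)\bar w_{(v_k,x)}-\bar w_{v_k}\Big].$$

The coefficient $4\alpha_k(x)-3$ equals $1$ for the correct child and lies in $[-3,0]$ for every other child. So this sum is at most $\bar w_{v_H}-1+3\|w^-\|_1/s$.

In terms of the vectors $e$, the coefficients of $\tau$ have absolute sum $7(H+1)$. Those of $Aw-b$ have absolute sum at most $4\|w\|_1+2s\le9W$. The lack of orthogonality therefore changes the inner product by at most $63\eta(H+1)W=1/8$.

Likewise,

$$\|\tau\|^2\le\frac{25(H+1)}s+49\eta(H+1)^2\le\frac{26(H+1)}s.$$

Hence $|\langle\tau,Aw-b\rangle|\le\sqrt{52/1000}<1/4$. Since $3\|w^-\|_1/s<1/8$, we obtain $\bar w_{v_H}\ge1/2$. The claim follows by averaging over the $sr$ features of $v_H$. ∎

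### C.2 Round elimination

An *$(h,M)$-forest* consists of $M$ independent trees of height $h$, with independent uniform pointers. Each share has $r$ holders, drawn independently and uniformly from the nodes. The holders are public, and a node sees exactly the shares it holds.

An *$(h,M,\theta,a)$-protocol* is a deterministic protocol on this forest with $h-1$ rounds and $CM$-bit messages. Its output is a function of the messages and the holders. It must give the correct value for at least $\theta M$ trees, with probability at least $2^{-aM}$.

**Lemma 3.** *Let $h\ge2$, let $\omega\in(0,1)$, and let $\Delta$ be a positive integer. Suppose that*

$$Pe^{-s/8}+\frac{\Delta^{2P}}q\le\frac\omega6,\qquad a\Delta^P\le\frac\omega2,\qquad\omega M\ge2.$$

*If an $(h,M,\theta,a)$-protocol exists, then so does an*

$$\Big(h-1,\ M\Delta^P,\ \theta-\omega,\ a+\frac{PC+1}\Delta\Big)\text{-protocol}.$$

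*Proof.* **Invisible directions.** A node holds a given share with probability at most $r/P\le1/2$. Call a root *good* if every node holds fewer than $d$ of its shares. By Hoeffding's inequality, a root fails to be good with probability at most $Pe^{-s/8}$.

For a good root $i$ and a node $p$, choose a nonzero $\beta_{i,p}\in\mathbb G$ that vanishes at all the share positions held by $p$. For the other roots, put $\beta_{i,p}=0$. Adding a multiple of $\beta_{i,p}$ to the root pointer $\pi_i$ does not change what node $p$ sees.

**A box of inputs.** Draw independent uniform $t_{i,p,k}\in\mathbb F_q$ for $i\in[M]$, $p\in[P]$ and $k\in[\Delta]$. For each $\kappa\in[\Delta]^P$, run the protocol with the root pointers

$$\pi_i^\kappa=\pi_i+\sum_pt_{i,p,\kappa_p}\beta_{i,p}$$

and with all other data unchanged. Each single run has the original input distribution.

We use the following form of Jensen's inequality. Suppose a non-negative function has several independent arguments. Replace one argument by $\Delta$ independent copies and multiply the resulting values. The new mean is at least the $\Delta$-th power of the old mean.

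Apply this to the success indicator, once for each $p$, with the argument $(t_{i,p})_{i\in[M]}$. It follows that all $\Delta^P$ runs succeed with probability at least $2^{-aM\Delta^P}$.

**Distinct subtrees.** Call tree $i$ *spoiled* if its root is not good or if two of the pointers $\pi_i^\kappa$ coincide. At a good root, a given pair coincides with probability at most $1/q$. So the trees are spoiled independently, each with probability at most $\omega/6$.

By Chernoff's bound, at least $\omega M$ trees are spoiled with probability at most

$$(e/6)^{\omega M}\le2^{-\omega M}\le\tfrac12\,2^{-aM\Delta^P}.$$

We can therefore fix the root holders, the root pointers and all $t_{i,p,k}$ so that two things hold. Fewer than $\omega M$ trees are spoiled, and all runs succeed with conditional probability at least $\frac12\,2^{-aM\Delta^P}$.

Select the subtrees at the children $\pi_i^\kappa$ of the unspoiled roots. These subtrees are distinct, so they are independent random trees of height $h-1$. Fix all unselected subtrees so that the success probability does not decrease.

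**Removing the first round.** The first message of node $p$ in run $\kappa$ does not depend on $\kappa_p$. Across all runs, the first round is thus described by $PCM\Delta^{P-1}$ bits. Fix these bits to the string that is most likely jointly with success. This loses a factor of at most $2^{PCM\Delta^{P-1}}$.

The new protocol treats this string as the first round and carries out the remaining rounds of all runs in parallel. For the subtree at $\pi_i^\kappa$, it reports the $i$-th answer of run $\kappa$.

When the string is correct and all runs succeed, at least $(\theta-\omega)M\Delta^P$ of these answers are correct. Add dummy trees to bring the total to $M\Delta^P$. The message length is $CM\Delta^P$, and the success probability is at least

$$2^{-aM\Delta^P-1-PCM\Delta^{P-1}}.$$

This gives the stated parameters. ∎

### C.3 Completing the proof

Put $\theta_0=1/(8rWP)$ and $\omega=\theta_0/(4H)$. Choose $s=O(\log(PT))$ so that $Pe^{-s/8}\le\omega/12$. This is possible because $1/\omega$ grows only linearly in $s$. Set

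$$D=\Big\lceil\frac{2H(PC+1)}\omega\Big\rceil,\qquad\Delta_k=D^{(P+1)^{H-1-k}}\quad(0\le k\le H-1).$$

Let $q$ be the least prime exceeding $\max\{s,12\Delta_1^{2P}/\omega\}$. Then $\log q=O_{P,T}(\log C)$, and so $n=O_{P,T}(\log C)$. By increasing $C$ to a constant depending on $P$ and $T$ if necessary, we may assume that an element of $\mathbb G$ fits in one message.

Suppose some $T$-round protocol reaches accuracy $\epsilon$ with probability at least $1/2$ for every choice of pointers. Add one more round. Each node picks uniformly one of its leaf features with $w_j\ge1/(2r)$, if it has any, and announces the last entry of that leaf. A shared coin selects one node, whose announcement is the answer.

By Lemma 2, an accurate $w$ has at most $4rW$ such features, and one of them belongs to $v_H$. We thus find the value of the tree in $H-1$ rounds, with probability at least $\theta_0$.

Run this procedure independently on $\Delta_0$ random trees. Since $\Delta_0\ge8/\theta_0$, Chebyshev's inequality shows that at least $\theta_0\Delta_0/2$ answers are correct with probability at least $1/2$. Fix the coins and the allocation of the leaf features, which carry no hidden information. This yields an $(H,\Delta_0,\theta_0/2,1/\Delta_0)$-protocol.

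Apply Lemma 3 with $\Delta=\Delta_1,\dots,\Delta_{H-1}$ in turn. After $k$ applications, the last parameter satisfies $a_k\le H(PC+1)/\Delta_k$. Hence

$$a_{k-1}\Delta_k^P\le\frac{H(PC+1)}{\Delta_k}\le\frac\omega2.$$

The other hypotheses of the lemma hold by the choice of $s$, $q$ and $D$.

We end with a $(1,M,\theta,a)$-protocol in which $\theta\ge\theta_0/4=H\omega$ and $a\le\omega/2$. It has no rounds, so its answers are independent of the $M$ uniform pointers. It gets $\theta M$ of them right with probability at most

$$\Big(\frac e{\theta q}\Big)^{\theta M}\le2^{-\theta M}<2^{-aM}.$$

This is a contradiction. Together with (11), it proves Theorem 3. ∎

**Proof of Corollary 2.**

(i) In the normalized problem, add $\frac\mu2\|w\|^2$ with $\mu=\epsilon/R^2=\Theta(P/T^2)$. The new minimum is at most $F^*+\epsilon/2$. An $\epsilon/2$-accurate solution of the new problem is therefore $\epsilon$-accurate for the old one. The normalized $1/\lambda$, $1/\epsilon$ and $F(0)$ are bounded by polynomials in $P$ and $T$, independently of $C$.

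(ii) Take $P=2$, $s=4$ and any $r$. Place all copies of $A_{v,l}$ on the first node if $l$ is odd, and on the second if $l$ is even. Each node holds two shares of every pointer, which is fewer than $d=3$, so every root is good. The proof above applies with these fixed holders and without the term $Pe^{-s/8}$. By (11), the ratio $\epsilon/R^2$ is of order $r/T^2$, and $r$ is arbitrary. ∎
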